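\documentclass[11pt]{article}

\usepackage{latexsym}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\qed}{\hspace*{\fill}\mbox{$\Box$}\medskip}
\def\Proof{\noindent{\bf Proof:\ \ }}

\begin{document}

\title{The Limits of Graph-TSP from\\ Hamiltonian Paths and Steiner Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iwata, Newman and Ravi used Steiner cycles to show that a 2-connected
graph with a Hamiltonian path has a TSP tour of length at most $4n/3$.
We determine how far this bound drops as the vertex connectivity $c$
grows. For all $c\ge 2$ and $n\ge 2c+1$, we construct a $c$-connected
graph with a Hamiltonian path whose tours have length at least
$n+\lfloor\frac{n-2}{2c-1}\rfloor$. We then show that the excess over
$n$ in these examples is asymptotically the largest possible as
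$c\to\infty$: every $c$-connected graph with a Hamiltonian path has a
tour of length at most $(1+\frac{1}{2c}+O(c^{-4/3}))n$. Given the path,
such a tour can be found in polynomial time.

The same authors asked whether a graph with Held-Karp value $n$ must
have a spanning tree whose odd-degree vertices lie on a simple cycle.
The answer is no. We give planar subcubic graphs with Held-Karp value
$n$ in which, for every spanning tree, a closed walk through these
vertices has length at least $\frac43-o(1)$ times its number of distinct
vertices. For subcubic graphs with Held-Karp value $n$, the constant
$\frac43$ is best possible.
\end{abstract}

\section{Introduction}

In graph-TSP, we are given a connected, simple, unweighted graph
$G=(V,E)$ on $n$ vertices. A {\em tour} is a closed walk that visits
every vertex, and we look for one with as few edges as possible.
Equivalently, a tour is a connected multigraph on $V$, made of copies of
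edges of $G$, in which all degrees are even. Connectivity always means
vertex connectivity. This paper is about how short a tour can be
guaranteed by a Hamiltonian path or by a Steiner cycle.

\subsection{Background}

Christofides' algorithm~\cite{Chr76} approximates graph-TSP within
$3/2$. M\"omke and Svensson improved on this by allowing edges to be
deleted as well as added. They also proved that a 2-connected subcubic
graph has a tour of length at most $4n/3-2/3$~\cite{MS11}. Seb\H{o} and
Vygen obtained the ratio $7/5$~\cite{SV14}, and Gupta, Sohrabi and
Tun\c{c}el recently obtained $89/64$~\cite{GST26}.

Our starting point is the work of Iwata, Newman and Ravi~\cite{INR14}.
They showed that if the odd-degree vertices of some spanning tree lie on
a simple cycle, then there is a tour of length at most $4n/3$. This
applies to 2-connected graphs with a Hamiltonian path, for which the
bound is originally due to Gupta~\cite{Gup11}. It also applies to
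$2(k-1)$-connected graphs with a $k$-leaf spanning tree.

One expects higher connectivity to give shorter tours. Goodman and
Hedetniemi bounded the tour length in terms of connectivity and
diameter~\cite{GH74}. When the degrees are nearly equal, strong bounds
were given by Feige, Ravi and Singh~\cite{FRS14}; see also~\cite{GST26}.
Connectivity alone is not enough, since $K_{c,n-c}$ needs $2n-2c$ edges.
The related problem of turning a long path into a long {\em simple}
cycle was studied by Bondy and Locke~\cite{BL81}.

For a $c$-connected graph with a Hamiltonian path, Menger's theorem
gives $c$ internally disjoint paths between the two ends. Adding the
shortest of them yields a tour of length at most $n+(n-2)/c$. We know of
no earlier bound with an asymptotically smaller excess over $n$, and of
no earlier lower bound for general $c$.

\section{Steiner Cycles and the Held-Karp Bound}

We recall the terminology of~\cite{INR14}. For a closed walk $C$, let
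$\ell(C)$ be its length and let $|C|$ be its number of distinct
vertices.

\begin{definition}
An {\em approximate Steiner cycle} for a spanning tree $T$ is a closed
walk $C$ that visits every vertex of odd degree in $T$. Its {\em
relative length} is $\ell(C)/|C|$. If $C$ is a simple cycle, it is a
{\em Steiner cycle} for $T$.
\end{definition}

Theorem 9 of~\cite{INR14} converts relative length $1+\gamma\le 2$ into
a tour of length at most $4n/(3-\gamma)$. This is below $3n/2$ exactly
when the relative length is below $4/3$.

The {\em Held-Karp value} of $G$ is the least total weight of a
nonnegative weighting of $E$ in which every cut has weight at least two.
It is always at least $n$.

\subsection{Our Approach}

A Hamiltonian path may cross a cut once, but a tour must cross it twice.
Our lower bound places such a cut after every $2c-1$ vertices, and uses
a large independent set to prevent the tour from saving edges elsewhere.

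For the upper bound, we move one end of the Hamiltonian path until it
meets the other. Moving along an edge costs one, and a rotation in the
sense of P\'osa~\cite{Pos76} is free. We sort the vertices into layers
according to what we pay to bring the end there. P\'osa's argument shows
that about $c$ edges of the path run between consecutive layers. This
only recovers the excess $n/c$, so we need to find twice as many edges
per layer.

The difficulty is that half of the conceivable rotations disconnect the
path. We use an additional move, a {\em detour}, which performs such a
rotation and then repairs the damage, at a total cost of one. If the
nearby layers have size $O(c)$, many vertices have common neighbors, and
this makes detours available. Detours restrict how the path can climb
through the layers, and a charging argument then supplies the missing
factor of two.

\subsection{Overview of our Results}

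In Section~\ref{sec:lower}, we construct $c$-connected graphs that have
a spanning tree with $k$ leaves and no tour shorter than
$n+k-2+\lfloor\frac{n-k}{2c-1}\rfloor$. In Section~\ref{sec:upper}, we
prove our main theorem: for $k=2$ and $c\to\infty$, the excess
$(1+o(1))\frac{n}{2c}$ is always achievable. In
Section~\ref{sec:steiner}, we answer the closing question
of~\cite{INR14}. We show that even when the Held-Karp value is $n$, the
bound $4n/(3-\gamma)$ may be at least $(3/2-o(1))n$ for every choice of
tree and closed walk. Section~\ref{sec:discussion} describes what
remains open.

\section{Highly Connected Graphs with Long Tours}\label{sec:lower}

The construction works for any number of leaves. For $k=2$, the tree in
the next theorem is a Hamiltonian path.

\begin{theorem}\label{thm:lower}
Let $c\ge2$, $k\ge 2$ and $n\ge 2c+k-1$. There is a $c$-connected graph
on $n$ vertices that has a depth-first-search tree with at most $k$
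leaves, and in which every tour has length at least
\[
n+k-2+\left\lfloor\frac{n-k}{2c-1}\right\rfloor .
\]
\end{theorem}

\Proof Write $n-k=(2c-1)m+r$, where $m\ge1$ and $0\le r<2c-1$. Take
independent sets $S_1,\dots,S_m$ of size $c$, independent sets
$B_1,\dots,B_m$ of size $c-1$, a clique $Q$ of size $r+1$ and an
independent set $A$ of size $k-1$. These have $n$ vertices in total. Add
all edges between $S_i$ and $B_i$ for $i\le m$, between $S_i$ and
$S_{i+1}$ for $i<m$, between $Q$ and $S_1$, and between $A$ and $S_m$.

Suppose we delete at most $c-1$ vertices. Each $S_i$ keeps a vertex. The
surviving vertices of $\bigcup_i S_i$ lie in one component: this is clear
if $m\ge2$, and if $m=1$ then one of the at least $c+1$ vertices outside
$S_1$ survives. Every other surviving vertex has a neighbor among them.
Hence the graph is $c$-connected.

Consider a path that first covers $Q$ and then, for $i=1,\dots,m$,
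covers $S_i\cup B_i$ alternately, beginning and ending in $S_i$. Attach
all of $A$ to its last vertex. The result is a spanning tree with $k$
vertices of degree one. Since $A$ is independent, it is a
depth-first-search tree rooted at the start of the path.

A tour uses at least two edges at each vertex of the independent set
$A\cup\bigcup_i B_i$. It uses at least $r+2$ edges that meet $Q$,
because its degrees in $Q$ sum to at least $2(r+1)$ and at least two of
its edges leave $Q$. The edges between $S_i$ and $S_{i+1}$ form a cut,
so it uses at least two of them for each $i<m$. No edge has been counted
twice, so the length is at least
\[
2\big((c-1)m+k-1\big)+(r+2)+2(m-1)=n+k-2+m .
\]
\qed

Two special cases concern other theorems of~\cite{INR14}. For $c=2$ and
$r=0$, the bound is $4n/3+2k/3-2$. So the upper bound $4n/3+2k/3$ for
depth-first-search trees \cite[Theorem 8]{INR14} is tight up to an
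additive constant. For $k\ge4$, $c=k-2$ and $n=3k-5$, the bound exceeds
$4n/3$. So the connectivity $2(k-1)$ in \cite[Theorem 3]{INR14} cannot
be lowered below $k-1$.

\section{Short Tours from a Hamiltonian Path}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There is an absolute constant $K$ such that, for all $c\ge2$, every
$c$-connected graph with a Hamiltonian path has a tour of length at most
\[
\Big(1+\frac1{2c}+\frac{K}{c^{4/3}}\Big)n .
\]
If the path is given, such a tour can be found in polynomial time.
\end{theorem}

Throughout this section, $G$ is $c$-connected and $H$ is a Hamiltonian
path from $s$ to $t$. In particular, every vertex has degree at least
$c$. A {\em neighbor} is a neighbor in $G$, and an {\em $H$-neighbor} is
a neighbor on $H$. We set $\lambda=c^{2/3}$. All constants in $O(\cdot)$
are absolute.

\subsection{Three Moves}

\begin{definition}
A {\em $v$-tour} is a connected multigraph on $V$, made of copies of
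edges of $G$, whose set of odd-degree vertices is $\{v,t\}$ if $v\ne t$
and is empty if $v=t$.
\end{definition}

Thus $H$ is an $s$-tour, and a $t$-tour is a tour. Let $W$ be a $v$-tour
with $v\neq t$. Each side of a bridge of $W$ contains a vertex of odd
degree, so every bridge separates $v$ from $t$. The bridges therefore
occur in a fixed order along every $v,t$-path in $W$.

We say that the ordered pair $(u,a)$ is {\em blocked} in $W$ if $ua$ is
a bridge of $W$ and $u$ is on the same side as $v$. Every $v,t$-path in
$W$ then passes from $u$ to $a$. Consequently, two distinct blocked
pairs have different first vertices and different second vertices.

\begin{lemma}\label{lem:moves}
Let $W$ be a $v$-tour with $v\ne t$.
\begin{itemize}
\item[(i)] {\em (Step.)} If $vu\in E$, then $W+vu$ is a $u$-tour.
\item[(ii)] {\em (Rotation.)} If $vu\in E$, $ua\in W$ and $(u,a)$ is not
blocked, then $W+vu-ua$ is an $a$-tour.
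\item[(iii)] {\em (Detour.)} Let $(u,u')$ and $(x,x')$ be distinct
blocked pairs, where $uu'$ is the bridge closer to $v$ and $u'\ne x$.
Suppose that $vx\in E$, that $z$ is a common neighbor of $u'$ and $x'$,
and that $u'w\in W$. Then
\[
W+vx+x'z+zu'-xx'-u'w
\]
is a $w$-tour.
\end{itemize}
A rotation preserves the number of edges. A step or a detour increases
it by one.
\end{lemma}

\Proof In each case the added and deleted edges form a walk from $v$ to
the new end, so the parities are correct. It remains to check
connectivity in (ii) and (iii). In (ii), either $W-ua$ is connected, or
$v$ and $u$ lie in its two different components and $vu$ joins them.

In (iii), let $Z$ be the component of $W-xx'$ that contains $v$. It
contains $x$ and $u'$. Since $u'\ne x$, it also contains the edge $u'w$.
All degrees in $Z+vx$ are even, so $Z+vx$ has no bridge and $Z+vx-u'w$
is connected. The other component of $W-xx'$ contains $x'$, and the path
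$x'zu'$ joins the two. \qed

\subsection{The Algorithm}

We grow a set $R$ of vertices and store one $v$-tour $W_v$ for each
$v\in R$. When a vertex is added, we store a multigraph that justified
adding it, and we never change that multigraph later. The algorithm runs
in phases $d=0,1,2,\dots$, and $R_d$ denotes $R$ at the end of phase
$d$. Phase $d$ has two parts.
\begin{enumerate}
\item If $d=0$, let $R=\{s\}$ and $W_s=H$. If $d\ge1$, add every
$w\notin R$ for which one step or one detour, applied to some $W_v$ with
$v\in R_{d-1}$, gives a $w$-tour.
\item Let $F$ be the set of all $w\notin R$ for which one rotation,
applied to some $W_v$ with $v\in R$, gives a $w$-tour. If
$|F|\ge\lambda$, add $F$ to $R$ and repeat this part. Otherwise, set
$F_d=F$ and end the phase.
\end{enumerate}
We stop as soon as $t$ is added, say during phase $D$, and output $W_t$.
This is a tour of length at most $n-1+D$. Every phase adds a vertex, so
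the running time is polynomial. Our task is to bound $D$.

Let $R_{-1}=\emptyset$. The {\em layers} are $L_d=R_d\setminus R_{d-1}$
for $0\le d<D$, and $L_D=V\setminus R_{D-1}$. All other $L_j$ are empty.
We have $s\in L_0$ and $t\in L_D$. Because of the steps in part~1, every
edge of $G$ lies within a layer or joins two consecutive layers.

The next lemma says that the stored multigraphs stay close to $H$. Its
second part is the reason for the threshold $\lambda$.

\begin{lemma}\label{lem:missing}
Let $0\le d<D$ and $v\in R_d$.
\begin{itemize}
\item[(i)] Every edge of $H$ that is missing from $W_v$ has an end in
$R_d$.
\item[(ii)] At most $2+|L_d|/\lambda$ of these edges have no end in
$R_{d-1}$.
\end{itemize}
\end{lemma}

\Proof A rotation deletes an edge at the vertex being added to $R$. A
detour in phase $j$ deletes one such edge and also an edge at $x$. The
vertex $x$ has a neighbor in $R_{j-1}$, so it lies in $R_j$. This proves
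(i) by induction.

For (ii), we may assume by (i) that $v\in L_d$. Then $W_v$ is obtained
from $H$, or from a multigraph stored in an earlier phase, by at most
one step or detour and at most $|L_d|/\lambda$ rotations. By (i), only
the edges deleted in these moves need to be counted. \qed

Call a vertex {\em $d$-clean} if it has no $H$-neighbor in $F_d$. Since
$|F_d|<\lambda$, all but at most $2\lambda$ vertices are $d$-clean. The
definition of $F_d$ gives the following fact.
\begin{itemize}
\item[$(*)$] Let $v\in R_d$ and let $u$ be a $d$-clean neighbor of $v$.
If $ua$ is an edge of both $H$ and $W_v$, and $a\notin R_d$, then
$(u,a)$ is blocked in $W_v$.
\end{itemize}

\subsection{How the Path Crosses the Layers}

An edge of $H$ within a layer is {\em flat}. An edge of $H$ between
$L_d$ and $L_{d+1}$ is a {\em $d$-edge}; its {\em bottom} is its end in
$L_d$ and its {\em top} is its end in $L_{d+1}$. A vertex of
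$L_d\setminus\{s,t\}$ is
\begin{itemize}
\item a {\em peak} if both its $H$-neighbors are in $L_{d-1}$,
\item a {\em valley} if both its $H$-neighbors are in $L_{d+1}$,
\item a {\em slope} if it has one $H$-neighbor in $L_{d-1}$ and one, its
{\em upper} $H$-neighbor, in $L_{d+1}$.
\end{itemize}
Every other vertex of $V\setminus\{s,t\}$ is incident to a flat edge. We
refer to the integers $0,\dots,D-2$ as {\em levels}. If $d$ is a level,
then $L_{d+1}$ contains neither $s$ nor $t$.

The first part of the next lemma is P\'osa's lemma~\cite{Pos76}, adapted
to our multigraphs.

\begin{lemma}\label{lem:posa}
Let $d$ be a level.
\begin{itemize}
\item[(i)] Every $d$-clean vertex of $L_{d+1}$ with a neighbor in $R_d$
is the top of a $d$-edge. There are at least $c-2\lambda$ such vertices.
\item[(ii)] For each $v\in R_d$, the $d$-clean neighbors of $v$ in
$L_{d+1}$ lie in distinct components of $H-R_d$.
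\end{itemize}
\end{lemma}

\Proof For (i), let $u$ be such a vertex and let $v\in R_d$ be a
neighbor. Suppose both $H$-neighbors of $u$ are outside $R_d$. By
Lemma~\ref{lem:missing}(i) and $(*)$, $u$ is then the first vertex of
two blocked pairs in $W_v$, which is impossible. The vertices of
$L_{d+1}$ with a neighbor in $R_d$ separate $s$ from $t$. So there are
at least $c$ of them, and at least $c-2\lambda$ are $d$-clean.

For (ii), suppose that a subpath $P$ of $H-R_d$ joins two such neighbors
$u_1$ and $u_2$. Let $a_i$ be the vertex next to $u_i$ on $P$. By
Lemma~\ref{lem:missing}(i), $P$ is contained in $W_v$. By $(*)$, both
$(u_1,a_1)$ and $(u_2,a_2)$ are blocked. The vertex $u_2$ is on the far
side of the bridge $u_1a_1$ from $v$. Hence, in $W_v-u_2a_2$, the vertex
$v$ is still connected to $u_1$, and so to $a_2$ along $P$. This
contradicts the fact that $(u_2,a_2)$ is blocked. \qed

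Call a layer {\em small} if it has at most $10c$ vertices, and {\em
large} otherwise. The next lemma is where detours are used.

\begin{lemma}\label{lem:thirty}
Let $j$ be a level, let $v\in R_j$ and let $d\in\{j,j+1\}$. Suppose that
$L_d$, $L_{d+1}$ and $L_{d+2}$ are small. Let $U\subseteq L_d$ be a set
of $j$-clean neighbors of $v$. Suppose that each $u\in U$ begins a
subpath $uu'u''$ of $H$ that is contained in $W_v$, with $u'\in L_{d+1}$
and $u''\notin R_{j+1}$. Then $|U|\le30$.
\end{lemma}

\Proof By $(*)$, all the pairs $(u,u')$ are blocked in $W_v$. Take
distinct $u,x\in U$, named so that $uu'$ is closer to $v$ than $xx'$. We
have $u'\ne x$, since these vertices lie in different layers. If $u'$
and $x'$ had a common neighbor, a detour would put $u''$ into $R$ in
phase $j+1$. So the vertices $u'$, for $u\in U$, have pairwise disjoint
neighborhoods. Each neighborhood has at least $c$ vertices and lies in
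$L_d\cup L_{d+1}\cup L_{d+2}$, which has at most $30c$ vertices. \qed

We distinguish two types of level. A level $d$ has {\em type A} if some
vertex of $L_d$ has at least $c-\lambda$ neighbors in $L_{d+1}$. In that
case we fix one such vertex $y_d$, and we call its $d$-clean neighbors
in $L_{d+1}$ {\em $d$-marked}. There are at least $c-3\lambda$ of these.
By Lemma~\ref{lem:posa}, they are ends of distinct components of
$H-R_d$.

All other levels have {\em type B}. If $d$ has type B, then every vertex
of $L_d$ has more than $\lambda$ neighbors in $L_{d-1}\cup L_d$.

\begin{lemma}\label{lem:typeA}
Let $d-1$ and $d$ be levels, where $d-1$ has type A. Suppose that $L_d$,
$L_{d+1}$ and $L_{d+2}$ are small. Then at most $30$ of the
$(d-1)$-marked vertices are slopes whose upper $H$-neighbor is not a
peak.
\end{lemma}

\Proof Such a vertex $u$ begins a subpath $uu'u''$ of $H$ with
$u'\in L_{d+1}$ and $u''\notin R_d$. This subpath avoids $R_{d-1}$, so it
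is contained in $W_{y_{d-1}}$ by Lemma~\ref{lem:missing}(i). Apply
Lemma~\ref{lem:thirty} with $j=d-1$ and $v=y_{d-1}$. \qed

\begin{lemma}\label{lem:typeB}
Let $d$ be a level of type B. Suppose that $L_{d-1},\dots,L_{d+2}$ are
small. Then only $O(\lambda)$ of the $d$-edges have a valley as their
bottom or a slope as their top.
\end{lemma}

\Proof Let $X$ be the set of $d$-clean bottoms of these edges. There are
at most $2(|X|+2\lambda)$ such edges, so it suffices to bound $|X|$.

Fix $v\in L_{d-1}\cup L_d$. By Lemma~\ref{lem:missing}(ii), at most
$2+10c/\lambda$ vertices of $X$ are incident to a $d$-edge that is
missing from $W_v$. Let $u$ be any other neighbor of $v$ in $X$. If $u$
were a valley, $(*)$ would give two blocked pairs with first vertex $u$.
So $u$ begins a subpath $uu'u''$ of $H$ with $u'\in L_{d+1}$ and
$u''\in L_{d+2}$. The edge $uu'$ is in $W_v$ by the choice of $u$, and
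$u'u''$ is in $W_v$ by Lemma~\ref{lem:missing}(i). By
Lemma~\ref{lem:thirty} with $j=d$, there are at most $30$ such $u$.

Thus each of the at most $20c$ vertices of $L_{d-1}\cup L_d$ has at most
$32+10c/\lambda$ neighbors in $X$. Since $d$ has type B,
\[
\lambda|X|\le 20c\,(32+10c/\lambda).
\]
As $\lambda=c^{2/3}$, this gives $|X|\le 840\lambda$. \qed

\subsection{Counting the Phases}

We split each edge of $H$ into two {\em half-edges}, one at each end.
There are $2(n-1)$ half-edges.

\begin{lemma}\label{lem:charge}
We can assign at least $4c-O(\lambda)$ half-edges to each level so that
no half-edge is assigned twice.
\end{lemma}

\Proof A large layer $L_j$ carries at least $20c$ half-edges. We give
$4c$ of them to each level $d$ with $|d-j|\le2$. It remains to treat the
levels $d$ for which $L_{d-2},\dots,L_{d+2}$ are all small. Such a level
will only receive half-edges at vertices of $L_d\cup L_{d+1}$, so it
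does not compete for those already assigned.

\medskip\noindent{\em Levels of type A.} At least $c-3\lambda$
components of $H-R_d$ contain a $d$-marked vertex. Since $s\in R_d$,
each of them that does not contain $t$ is attached to $R_d$ by two
$d$-edges. We give both halves of these edges to $d$, for a total of at
least $4(c-3\lambda-1)$.

\medskip\noindent{\em Levels of type B.} By Lemma~\ref{lem:posa}(i), at
least $c-2\lambda$ vertices $u$ are tops of $d$-edges. We will discard
$O(\lambda)$ of them and find four half-edges for each of the others. If
$u$ is a peak, we take the four halves of its two $d$-edges.

Otherwise, $u$ is the top of a single $d$-edge $xu$. Discard $u$ if it
is a slope, if $x$ is a valley, or if $x=s$. By Lemma~\ref{lem:typeB},
this discards $O(\lambda)$ vertices. For those that remain, $x$
determines $u$, and the second edge of $H$ at $u$ is flat. We take both
halves of $xu$. As the third half-edge we take the half at $u$ of this
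flat edge. The choice of the fourth has four cases.

\begin{itemize}
\item[(i)] The second edge of $H$ at $x$ is flat. We take its half at
$x$.
\end{itemize}

If (i) does not apply, then $x$ is a slope. In particular $d\ge1$, and
$x$ is the top of a $(d-1)$-edge. If level $d-1$ has type B, then
Lemma~\ref{lem:typeB} for that level shows that there are only
$O(\lambda)$ such $x$, and we discard $u$. So assume that level $d-1$
has type A. Let $P$ be the component of $H-R_{d-1}$ that contains $x$
and $u$. The vertex $x$ is an end of $P$.

\begin{itemize}
\item[(ii)] $P$ has no $(d-1)$-marked vertex. We take the half at $x$ of
the $(d-1)$-edge at $x$.
\end{itemize}

Otherwise, $P$ has exactly one $(d-1)$-marked vertex $a$, which lies in
$L_d$ and is an end of $P$. Discard $u$ if $a$ is a slope whose upper
$H$-neighbor is not a peak. Since $P$ has two ends,
Lemma~\ref{lem:typeA} shows that this discards at most $60$ vertices. It
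covers the case $a=x$, because $u$ is not a peak. From now on, $a$ and
$x$ are therefore the two ends of $P$, and $P$ determines $u$.

\begin{itemize}
\item[(iii)] The edge of $P$ at $a$ is flat. We take its half at $a$.

\item[(iv)] The vertex $a$ is a slope and the next vertex of $P$ is a
peak. Let $b\in L_d$ be the vertex that follows this peak. We have
$b\ne x$, because the only $H$-neighbor of $x$ in $L_{d+1}$ is $u$. So
$b$ is an inner vertex of $P$, and it is either a valley or incident to
a flat edge. If $b$ is a valley, we discard $u$; by
Lemma~\ref{lem:typeB}, this happens $O(\lambda)$ times. Otherwise we
take the half at $b$ of the flat edge.
\end{itemize}

\noindent{\em No half-edge is assigned twice.} A half of a $d$-edge is
taken at most once by level $d$. The only other level that can take it
is $d+1$, in case (ii). But then $d$ has type A and the edge is attached
to a component of $H-R_d$ with no $d$-marked vertex, so level $d$ did
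not take it.

Now consider the half of a flat edge at a vertex $z\in L_d$, and let $e$
be the other edge of $H$ at $z$. This half-edge can be taken in four
ways:
\begin{center}
\begin{tabular}{l|l}
taken as & requires\\ \hline
third half-edge for level $d-1$ & $e$ is a $(d-1)$-edge and $d-1$ has type B\\
case (iii) for level $d$ & $e$ is a $(d-1)$-edge and $d-1$ has type A\\
case (i) for level $d$ & $e$ is a $d$-edge whose top is not a peak\\
case (iv) for level $d$ & $e$ is a $d$-edge whose top is a peak
\end{tabular}
\end{center}
These conditions exclude one another. In each row, $z$ determines the
vertex $u$ for which the half-edge was taken. \qed

\noindent{\bf Proof of Theorem~\ref{thm:upper}:\ \ } There are $D-1$
levels. By Lemma~\ref{lem:charge}, there is an absolute constant $K_0$
with $(D-1)(2c-K_0\lambda)\le n-1$. If $K_0\lambda\le c$, the tour $W_t$
therefore has length at most
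\[
n+(D-1)\;\le\; n+\frac{n}{2c-K_0\lambda}\;\le\;
\Big(1+\frac1{2c}+\frac{K_0}{2c^{4/3}}\Big)n .
\]
Otherwise $c<K_0^3$. Doubling $H$ then gives the stated bound, provided
that $K\ge K_0^4$. \qed

\section{Graphs without Good Steiner Cycles}\label{sec:steiner}

Iwata, Newman and Ravi asked whether Held-Karp value $n$ guarantees a
spanning tree that has a Steiner cycle~\cite[Section 7]{INR14}. We start
from the standard integrality gap example, two triangles joined by three
long paths. Along these paths we insert small gadgets that force leaves.

\begin{theorem}\label{thm:steiner}
For every $m\ge2$, there is a 2-connected planar subcubic graph $G_m$ on
$n=3(m-1)(m+8)+6$ vertices with Held-Karp value $n$ such that the
following holds for every spanning tree $T$. There is no Steiner cycle
for $T$, and every approximate Steiner cycle for $T$ has relative length
at least $\frac43\cdot\frac{m}{m+10}$.
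\end{theorem}

\Proof A {\em gadget} consists of two triangles $p_1p_2p_3$ and
$q_1q_2q_3$ together with the paths $p_1r_1q_1$ and $p_2r_2q_2$. Its
terminals are $p_3$ and $q_3$. A {\em link} is a path with $m$ edges. A
{\em strand} consists of $m$ links and $m-1$ gadgets placed alternately
in series, with each terminal identified with an end of the adjacent
link. To form $G_m$, take two more triangles $a_1a_2a_3$ and
$b_1b_2b_3$, and join $a_i$ to $b_i$ by a strand for $i=1,2,3$. This
graph is planar and subcubic, and it has the stated number of vertices.

\medskip\noindent{\em The Held-Karp value.} Give weight $1/2$ to the
triangle edges and weight $1$ to all others. Each vertex has weighted
degree two, so the total weight is $n$. Contracting all the triangles
gives a 2-connected graph. A cut that splits no triangle therefore
contains two edges of weight $1$. Each split triangle contributes $1$ to
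a cut, so it remains to consider a cut that splits exactly one triangle.
Suppose it contains no edge of weight $1$. The rest of the graph is
connected, so it lies on one side. The three edges leaving the triangle
then place the whole triangle on that side, a contradiction.

Thus every cut has weight at least two, and the Held-Karp value is $n$.
In particular, $G_m$ has no bridge. Being subcubic, it is 2-connected.

\medskip\noindent{\em Every gadget contains a leaf of $T$.} Suppose all
vertices of some gadget have degree at least two in $T$. Then at least
two edges of $T$ leave each component of the forest that $T$ induces on
the gadget. Only two edges of $G_m$ leave the gadget. So this forest is
a path from $p_3$ to $q_3$ through all eight vertices. The path passes
through both $r_1$ and $r_2$, so it moves between the two triangles
exactly twice. It must then end in the triangle where it began, a
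contradiction.

\medskip\noindent{\em The length of the walk.} Let $C$ be an approximate
Steiner cycle for $T$. Leaves have odd degree, so $C$ visits every
gadget. Any two link edges of one strand form a cut. Hence the numbers
of times that $C$ uses the link edges of a strand all have the same
parity. Three link edges, one from each strand, also form a cut. So this
parity is even for at least one strand.

In each strand, at most one link has an edge that $C$ does not use.
Indeed, unused edges in two different links would separate a gadget
between them from the gadgets of the other strands. So $C$ uses at least
$m(m-1)$ link edges of each strand, and in one strand it uses each of
them at least twice. Therefore $C$ is not simple, and
\[
\frac{\ell(C)}{|C|}\;\ge\;\frac{4m(m-1)}{n}\;\ge\;
\frac{4m(m-1)}{3(m-1)(m+10)}\;=\;\frac43\cdot\frac{m}{m+10}.
\]
\qed

The graph $G_2$ answers the question with 36 vertices. As $m$ grows, the
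bound $4n/(3-\gamma)$ for $G_m$ is at least $(3/2-o(1))n$, however the
tree and the walk are chosen.

The constant $4/3$ cannot be raised for 2-connected subcubic graphs. By
the theorem of M\"omke and Svensson~\cite{MS11}, such a graph has a tour
shorter than $4n/3$. This tour is an approximate Steiner cycle of
relative length less than $4/3$ for every spanning tree.

\section{Discussion}\label{sec:discussion}

Let $\tau(c)$ be the supremum, over all $c$-connected graphs with a
Hamiltonian path, of the optimal tour length divided by $n$.
Theorems~\ref{thm:lower} and~\ref{thm:upper} give
\[
1+\frac1{2c-1}\;\le\;\tau(c)\;\le\;1+\frac1{2c}+O(c^{-4/3}).
\]
For $c=2$, the lower bound equals the upper bound $4/3$
of~\cite{Gup11,INR14}. Our upper bound improves on $1+1/c$ only when $c$
is large, and we do not know the exact value of $\tau(c)$ for any
$c\ge3$. We have also not extended Theorem~\ref{thm:upper} to spanning
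trees with more than two leaves.

The graphs of Section~\ref{sec:lower} thus give the right constant both
at $c=2$ and asymptotically as $c\to\infty$. This suggests a final
question: is $\tau(c)=2c/(2c-1)$ for every $c\ge2$? In particular, does
every 3-connected graph with a Hamiltonian path have a tour of length at
most $6n/5$?

\end{document}
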